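# On the Role of Interaction in Oblivious Transfer over Generalized Erasure Channels against Malicious Adversaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a generalized erasure channel (GEC) with erasure probability $0<p<1$ whose unerased part has Shannon capacity $C>0$. Ahlswede and Csiszár obtain string oblivious transfer (OT) from it at rate $\min(p,1-p)C$ against passive adversaries. Their protocol has three rounds, and the receiver's message depends on where the erasures fell but not on the symbols that arrived. Pinto et al. and Dowsley and Nascimento reach the same rate against malicious adversaries by adding rounds of interactive hashing and a test on the received symbols. We ask which of these two additions is necessary.

The extra rounds are not. Every rate below $\min(p,1-p)C$ is achievable against malicious adversaries in three rounds, the minimum for OT with chosen inputs, and with perfect security for the receiver. For $p\geq 1/2$ this achieves the OT capacity.

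Dependence on the received symbols is necessary. If the receiver's messages depend on the channel output only through the erasure pattern, then, with any number of rounds, the optimal rate against malicious adversaries is exactly $pC/2$ for $p\le 1/2$ and at most $p(1-p)C$ for $p>1/2$. Our three-round protocol needs only polylogarithmically many bits that depend on the received symbols, so for $p\le 1/2$ these few bits double the rate.

## 1 Introduction

In one-out-of-two string oblivious transfer, Alice holds two strings and Bob holds a choice bit. Bob should obtain the string he chose and nothing more, and Alice should not find out which one it was. This primitive suffices for general secure computation [21]. Crépeau and Kilian [7] showed that a noisy channel provides it with information-theoretic security.

**OT Capacity.** The OT capacity of a channel, introduced by Nascimento and Winter [23], is the largest achievable string length per channel use. The best understood case is the generalized erasure channel, which erases each symbol with probability $p$ and otherwise passes it through a channel of Shannon capacity $C$. Against passive adversaries, Ahlswede and Csiszár [1] achieved the rate $\min(p,1-p)C$ and proved it optimal for $p\ge 1/2$. Outside that range, better passive rates are now known for some channels [26, 22].

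Their protocol has three rounds. Alice transmits random symbols. Bob names a set of unerased positions and a set of erased positions, in an order determined by his choice. Alice then encrypts each string with a key derived from the corresponding set.

**Malicious Adversaries.** A malicious Bob can spread his unerased positions over both sets. One remedy is to shorten the keys, as in [3, 15], which lowers the rate. The other is the method of Crépeau and Savvides [8]: the parties select test positions by interactive hashing, and Bob reports what he received there. With this method, Pinto et al. [25] recovered the full rate of [1] for $p\ge 1/2$, and Dowsley and Nascimento [12] did so for $p<1/2$. With four-message interactive hashing [11], the protocol of [12] has seven rounds.

To our knowledge, every protocol known to reach this rate against malicious adversaries uses interactive hashing, as does the recent quantum analogue [6]. Other techniques give positive rates over binary symmetric channels [19, 24], or minimal interaction when OT is already available [18, 16], but they are not designed to reach the capacity of a GEC.

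**Our contribution.** The protocols of [25, 12] differ from the passive one in two ways: they have more rounds, and Bob's messages depend on the symbols he received. We determine which of the two is responsible for the rate.

First, we achieve every rate below $\min(p,1-p)C$ against malicious adversaries in three rounds, without interactive hashing (Theorem 2). One protocol covers all $0<p<1$. The rate is that of [25, 12], and the number of rounds is optimal for chosen inputs.

Second, we consider *pattern protocols*, in which Bob's messages depend on the channel output only through the set of erased positions. For $p\le1/2$ their optimal rate against malicious adversaries is exactly $pC/2$, and for $p>1/2$ it is at most $p(1-p)C$ (Theorem 3). The bounds allow any number of rounds and arbitrary adaptive coding by Alice. For every $0<p<1$ they lie strictly below the passive rate.

The main obstacle to three rounds is that Bob must demonstrate knowledge of a noisy string before any error correction, and without receiving a challenge. He does so by predicting a sum of Alice's symbols, and she grades the prediction with a quadratic score in the style of Brier [4]. We combine this test with known ideas: cut-and-choose hidden by OT [21, 20], reversal of OT [27], generalized OT [17], intersecting codes [2] and error-tolerant combiners [13]. Our consistency check is a simple special case of the task solved by certified OT [18]. The converse follows a chain of attacks from an honest Bob choosing the first string to an honest Bob choosing the second.

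## 2 Preliminaries

### 2.1 Notation

We write $[n]=\{1,\dots,n\}$, $\bar b=1\oplus b$, and $x^{\mathcal S}$ for the restriction of $x$ to the positions in $\mathcal S$. Logarithms are in base 2, $\|\cdot\|$ is the Euclidean norm, and closeness of distributions refers to statistical distance. Constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on the channel and on the fixed slack parameters $\alpha,\beta>0$. We use the inequalities of Hoeffding, Azuma and Bernstein in their standard forms.

### 2.2 Generalized Erasure Channels

A GEC $W$ is given by a number $p$ and a channel $W_0$ with finite alphabets. On input $X_i\in\mathcal X$ it draws $Z_i\sim W_0(\cdot|X_i)$. Independently, with probability $p$ its output $Y_i$ is an erasure symbol, and otherwise $Y_i=Z_i$. The definition in [1] allows several erasure symbols, which is equivalent because Bob can sample them himself. The set of erased positions is the *erasure pattern*.

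Throughout, $0<p<1$ and the Shannon capacity $C$ of $W_0$ is positive. We put $\mu=\min(p,1-p)$ and fix an input distribution $P$ achieving $C$. Single-letter entropies refer to $X\sim P$, so $C=H(X)-H(X|Z)$.

To *rank* a set of positions, Bob orders them with the unerased ones first, breaking ties uniformly at random. By symmetry the resulting order is uniformly distributed, whatever the channel input.

### 2.3 Reconciliation and Extraction

Let $\mathcal Q_0,\mathcal Q_1$ be disjoint sets of $q=\Theta(n)$ positions. By the Slepian–Wolf theorem [10], there is a map $g$ on $\mathcal X^q$ with at most $qH(X|Z)+\alpha n$ output bits such that an i.i.d. string $X^q$ can be recovered from $g(X^q)$ and $Z^q$ with error $2^{-\Omega(n)}$.

To *transmit $s_0,s_1\in\{0,1\}^k$ over $\mathcal Q_0,\mathcal Q_1$*, Alice picks independent 2-universal hash functions $h_0,h_1:\mathcal X^q\to\{0,1\}^k$ and sends
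$$g(x^{\mathcal Q_b}),\qquad h_b,\qquad s_b\oplus h_b(x^{\mathcal Q_b})\qquad (b=0,1).$$
This is the usual last step [1, 25, 12].

**Lemma 1.** *Suppose that, given some side information, the symbols $x_u$, $u\in\mathcal Q_b$, are independent with laws $P_{X|Y=y_u}$, and*
$$\sum_{u\in\mathcal Q_b}H(X|Y=y_u)\ \ge\ k+qH(X|Z)+4\alpha n .$$
*Then $h_b(x^{\mathcal Q_b})$ is $2^{-\Omega(n)}$-close to uniform given the side information, $g(x^{\mathcal Q_b})$ and $h_b$.*

*Proof.* The terms $-\log P_{X|Y}(x_u|y_u)$ are independent and bounded. By Hoeffding's inequality, $x^{\mathcal Q_b}$ is $2^{-\Omega(n)}$-close to a variable of min-entropy at least $k+qH(X|Z)+3\alpha n$. Conditioning on the value of $g$ leaves min-entropy at least $k+\alpha n$, except with probability $2^{-\alpha n}$. The Leftover Hash Lemma [14] then gives distance at most $2^{-\alpha n/2}$ from uniform. ∎

### 2.4 Table Transfer

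Our main building block lets Alice secretly read part of a table held by Bob. Let $\Gamma$ be a graph without isolated vertices. Bob holds a table $\tau$ with one entry per vertex, and Alice holds an independent set $\mathcal I$ of $\Gamma$. In a *$\Gamma$-transfer*, Alice transmits over the GEC, Bob sends one noiseless reply, and Alice computes a result. Malformed replies are replaced by a default. The transfer has *error $\eta$* and *leakage $\lambda$* if the following hold.

- **(T1)** If both parties are honest, the result is $\tau|_{\mathcal I}$ except with probability $\eta$.
- **(T2)** For every channel input, the honest reply can be sampled exactly by a simulator that first picks an independent set $\mathcal I^*$ and is then given only $\tau|_{\mathcal I^*}$.
- **(T3)** If Alice is honest, the channel outputs for any two sets $\mathcal I$ are $\lambda$-close.
- **(T4)** There is a randomized map $\mathsf{Ex}$ from channel outputs and replies to tables, not depending on $\mathcal I$, such that given the channel output $y$, honest Alice's result on any reply $M$ is distributed as $\mathsf{Ex}(y,M)|_{\mathcal I}$.

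**Lemma 2.** *For all large $\kappa$ and every such $\Gamma$ with $N$ vertices and $t$-bit entries, there is a $\Gamma$-transfer with error and leakage at most $(Nt)^22^{-\kappa}$. The number of channel uses and the length of the reply are at most $(Nt)^2\kappa^{O(1)}$, with an exponent depending only on $W$.*

The proof is in Appendix A.

## 3 Security Model

Alice has inputs $s_0,s_1\in\{0,1\}^k$, Bob has an input bit $c$, and both have private coins. Alice may use the GEC $n$ times, interleaved arbitrarily with finitely many noiseless messages in both directions. A *round* is a maximal sequence of transmissions in one direction. The parties are computationally unbounded.

**Definition 1.** A protocol has *error* $\epsilon$ if the following conditions hold.

- *(Correctness)* For all inputs, if both parties are honest, Bob outputs $s_c$ with probability at least $1-\epsilon$.
- *(Security for Bob)* For every strategy of Alice, her views for $c=0$ and $c=1$ are $\epsilon$-close. Security for Bob is *perfect* if they are identically distributed.
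- *(Security for Alice)* For every strategy of Bob there is a simulator that picks a bit $c'$, receives $s_{c'}$, and outputs a view that is $\epsilon$-close to Bob's real view, for all $s_0,s_1$.

These are the standard requirements for statistically secure OT (see [9]). The *rate* is $k/n$. A rate is *achievable* if protocols of at least that rate exist for all large $n$ with error negligible in $n$.

**Definition 2.** In a *pattern protocol*, every message of the honest Bob is a function of $c$, his coins, the earlier noiseless messages, and the erasure pattern so far. His final output may depend on his whole view.

The protocol of [1] is a pattern protocol. Those of [25, 12] are not.

## 4 Three Rounds Suffice

The known results are as follows.

**Theorem 1 ([1, 25, 12]).** *Every rate below $\mu C$ is achievable against malicious adversaries. For $p\ge1/2$, no rate above $\mu C$ is achievable, even against passive adversaries.*

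We obtain the same rates with a single message from Bob.

**Theorem 2.** *For every GEC with $0<p<1$ and $C>0$ there is $\gamma>0$ with the following property. Let $R<\mu C$, and let $\kappa=\kappa(n)$ be an integer with $\log^2 n\le\kappa\le n^\gamma$. For all large $n$ there is a three-round protocol with rate at least $R$, error $2^{-\Omega(\kappa)}$ and perfect security for Bob. All but $\kappa^{O(1)}$ bits of Bob's message are determined by his coins and the erasure pattern.*

Two rounds are impossible, by a standard argument. If Alice speaks first, Bob can run his program for both values of $c$ on what he received. If Bob speaks first, his message has nearly the same law for both choices, so he can play $c=0$ and then sample coins explaining the same message for $c=1$. Either way he finds both strings with probability at least $1-3\epsilon$. For uniform nonempty strings a simulator does so with probability at most $1/2$. Hence $\epsilon\ge1/8$.

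### 4.1 A Prediction Test

Let $\mathbf 1_x\in\mathbb R^{\mathcal X}$ be the unit vector at $x$, and define
$$\psi(x)=\mathbf 1_x-P,\qquad \phi(y)=\mathbb E[\psi(X)\mid Y=y]=P_{X|Y=y}-P,\qquad w(y)=\|\phi(y)\|^2 .$$
For outputs of probability zero put $\phi(y)=0$. We call $w(y)\in[0,2]$ the *weight* of $y$, and write $\bar w=\mathbb E\,w(Y)$ and $w(\mathcal T)=\sum_{u\in\mathcal T}w(y_u)$.

Erasures have weight zero. If $w(y)=0$ then $P_{X|Y=y}=P$. As the alphabet is finite, there is therefore a constant $\Lambda>0$ with
$$H(X|Y=y)\ \ge\ H(X)-\Lambda w(y)\tag{1}$$
for every possible $y$. The *score* of a prediction $z\in\mathbb R^{\mathcal X}$ on a set $\mathcal T$ is
$$\sigma(\mathcal T,z)=\sum_{u\in\mathcal T}\|\psi(x_u)\|^2-\Big\|\sum_{u\in\mathcal T}\psi(x_u)-z\Big\|^2 .$$
Alice can compute it from her input. Given $y$, its mean is at most $w(\mathcal T)$, with equality for $z=\sum_{u\in\mathcal T}\phi(y_u)$. A short prediction thus gives evidence about the weight of a long set.

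**Lemma 3.** *Fix $\beta>0$, an output $y$, disjoint sets $\mathcal T_1,\dots,\mathcal T_\kappa$ of size at most $2L$, and vectors $z_1,\dots,z_\kappa$. Let the $x_u$ be independent with laws $P_{X|Y=y_u}$. Except with probability $2^{-\Omega(\kappa)}$,*
$$\sum_t\sigma(\mathcal T_t,z_t)\le\sum_t w(\mathcal T_t)+\beta\kappa L .$$
*If moreover $L$ is large and each $z_t$ is $\sum_{u\in\mathcal T_t}\phi(y_u)$ rounded to integer coordinates, then except with probability $2^{-\Omega(\kappa)}$,*
$$\sum_t\sigma(\mathcal T_t,z_t)\ge\sum_t w(\mathcal T_t)-\beta\kappa L .$$

The proof is in Appendix B.

### 4.2 The Protocol

The positions are divided into blocks, and in each block Bob names two sets using a fresh choice bit. The total weight of a block is fixed by the channel. So if a prediction shows that almost all of it lies outside one of the two sets, that set is almost useless to Bob.

Alice secretly reads the predictions for a few pairs of blocks. For the other blocks she reads how their choice bits relate to $c$. Testing pairs rather than single blocks prevents Bob from serving $s_0$ with some blocks and $s_1$ with others.

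Let $m=\kappa^2$. The table has an entry $D_j$ for each $j\in[m]$, and entries $K_e,F_e$ for each two-element set $e\subset[m]$. The edges of $\Gamma$ join

- $F_e$ and $D_j$ whenever $j\in e$;
- $F_e$ and $K_f$ whenever $|e\cap f|=1$.

There are $m^2$ entries, each padded to $\kappa$ bits. By Lemma 2, the transfer has error and leakage $2^{-\Omega(\kappa)}$ and needs $n_0=\kappa^{O(1)}$ channel uses. Choose $\gamma\le1/4$ so that $n_0\le\sqrt n$ for large $n$.

**Protocol 1.**

1. **(Parameter Setting)** Fix a small $\alpha\in(0,\mu)$, and put $\beta=\alpha^2/8$ and
$$L=\Big\lfloor\frac{n-n_0}{m}\Big\rfloor,\quad r=\lfloor(\mu-\alpha)L\rfloor,\quad q=(m-2\kappa)r,\quad k=\lfloor qC-(\Lambda+4)\alpha n\rfloor .$$
Reserve $n_0$ positions for the table transfer. Among the others fix disjoint blocks $\mathcal B_1,\dots,\mathcal B_m$ of size $L$.

2. **(GEC Usage, round 1)** Alice sends i.i.d. symbols $x_u\sim P$ on the blocks, and Bob receives $y$. She picks pairs $e_1,\dots,e_\kappa\subset[m]$, each uniformly among those disjoint from the earlier ones. Let $\mathcal J$ be their union. On the reserved positions she starts the $\Gamma$-transfer with the independent set
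$$\mathcal I=\{F_{e_t},K_{e_t}:t\in[\kappa]\}\ \cup\ \{D_j:j\notin\mathcal J\}\ \cup\ \{K_f:f\cap\mathcal J=\emptyset\}.$$

3. **(Sets and Table, round 2)** For each $j$, Bob ranks $\mathcal B_j$ and picks a uniform bit $c_j$. The first $r$ positions form $\mathcal R_{j,c_j}$ and the last $r$ form $\mathcal R_{j,\bar c_j}$. For $e=\{i<j\}$ define
$$\mathcal T_e(b,b')=(\mathcal B_i\setminus\mathcal R_{i,1\oplus b})\cup(\mathcal B_j\setminus\mathcal R_{j,1\oplus b'}).$$
Let $z_e$ be $\sum_{u\in\mathcal T_e(c_i,c_j)}\phi(y_u)$ rounded to integer coordinates, which takes $O(\log n)$ bits. Bob's table is
$$D_j=c\oplus c_j,\qquad K_e=c_i\oplus c_j,\qquad F_e=(c_i,z_e).$$
He sends all the sets $\mathcal R_{j,0},\mathcal R_{j,1}$ and his reply in the transfer.

4. **(Checking)** Alice computes her result in the transfer and parses $F_{e_t}$ as $(b_t,z_t)$. She puts $\mathcal T_t=\mathcal T_{e_t}(b_t,b_t\oplus K_{e_t})$. She aborts unless all of the following hold:
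   - (a) for each $j$, the sets $\mathcal R_{j,0},\mathcal R_{j,1}$ are disjoint $r$-element subsets of $\mathcal B_j$;
   - (b) $K_{\{i,j\}}=D_i\oplus D_j$ for all distinct $i,j\notin\mathcal J$;
   - (c) $\sum_t\sigma(\mathcal T_t,z_t)\ge\kappa L(2\bar w-3\beta)$.

5. **(Strings Transmission, round 3)** Alice puts $\mathcal Q_b=\bigcup_{j\notin\mathcal J}\mathcal R_{j,b\oplus D_j}$. She announces $\mathcal Q_0,\mathcal Q_1$ and transmits $s_0,s_1$ over them.

6. **(Output)** Bob decodes $x^{\mathcal Q_c}$ and decrypts $s_c$. If he cannot, he outputs $0^k$.

**Correctness.** Call $y$ *regular* if every block has at least $r$ erased positions, at least $r$ unerased positions, and $|w(\mathcal B_j)-L\bar w|\le\beta L$. Since $L=\Omega(\sqrt n)$, Hoeffding's inequality shows that $y$ is regular except with probability $2^{-\Omega(\kappa)}$. By (T1) we may assume that Alice reads the true entries, so checks (a) and (b) pass.

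For regular $y$, every $\mathcal R_{j,\bar c_j}$ is entirely erased. Hence $w(\mathcal T_t)\ge2L(\bar w-\beta)$, and by Lemma 3 check (c) passes except with probability $2^{-\Omega(\kappa)}$.

Also, $\mathcal Q_c=\bigcup_{j\notin\mathcal J}\mathcal R_{j,c_j}$ is entirely unerased. This set is chosen independently of the pairs $(X_u,Z_u)$, so Slepian–Wolf decoding fails with probability $2^{-\Omega(n)}$.

**Security for Bob.** Fix Alice's coins, and hence her channel input. By (T2), Bob's reply in the transfer can be sampled from $\tau|_{\mathcal I^*}$, where $\mathcal I^*$ is chosen independently of $c$ and of everything that happens in the blocks. Fix $\mathcal I^*$, and let $\mathcal J^*$ be the union of the pairs $e$ with $F_e\in\mathcal I^*$.

Since $\mathcal I^*$ is independent in $\Gamma$, it contains no $D_j$ with $j\in\mathcal J^*$ and no $K_f$ with $|f\cap\mathcal J^*|=1$. For $i,j\notin\mathcal J^*$ we have $K_{\{i,j\}}=D_i\oplus D_j$. Bob's entire message can therefore be sampled from

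- the tuples $(y^{\mathcal B_j},c_j,\mathcal R_{j,0},\mathcal R_{j,1})$ for $j\in\mathcal J^*$, and
- the triples $(\mathcal R_{j,0},\mathcal R_{j,1},D_j)$ for $j\notin\mathcal J^*$.

For fixed $c$, different blocks are independent, and the law of the tuples does not involve $c$. Each ranking is uniformly distributed, so $c_j$ is uniform and independent of $(\mathcal R_{j,0},\mathcal R_{j,1})$. The law of the triples thus does not depend on $c$ either. Bob sends nothing else and never aborts, so his security is perfect.

**Security for Alice.** Fix a strategy of Bob and his coins.

**Lemma 4.** *The probability that Alice does not abort and that $w(\mathcal Q_0)$ and $w(\mathcal Q_1)$ both exceed $\alpha n$ is $2^{-\Omega(\kappa)}$.*

*Proof.* By (T4), we may generate Alice's result by applying $\mathsf{Ex}$ to obtain a full table $\tau$ and restricting it to $\mathcal I$. By (T3), we may then replace the output on the reserved positions by one generated for a fixed independent set, at cost $2^{-\Omega(\kappa)}$.

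In the modified experiment, $(e_1,\dots,e_\kappa)$ is independent of the triple consisting of $y$, Bob's sets and $\tau$. Given all of these, the $x_u$ are independent with laws $P_{X|Y=y_u}$. Fix a regular $y$, sets satisfying (a), and $\tau$.

Call a pair $\{i,j\}$ *consistent* if $K_{\{i,j\}}=D_i\oplus D_j$. At most $2\kappa m$ pairs meet $\mathcal J$. So if more than $2\kappa m$ pairs are inconsistent, check (b) fails with certainty. Assume that at most $2\kappa m$ are. Put
$$a_{j,b}=\frac{w(\mathcal R_{j,b\oplus D_j})}{L}\in[0,1],\qquad A_b=\frac1m\sum_{j\in[m]}a_{j,b}.$$
Since $w(\mathcal Q_b)\le nA_b$, we may also assume $A_0,A_1>\alpha$. We show that check (c) then fails except with probability $2^{-\Omega(\kappa)}$.

For a consistent pair $e=\{i,j\}$ let $\Delta(e)=\min_b(a_{i,b}+a_{j,b})$, and for other pairs let $\Delta(e)=0$. Suppose $e_t=\{i<j\}$ is consistent, and put $b=1\oplus b_t\oplus D_i$. The two sets omitted from $\mathcal T_t$ are then $\mathcal R_{i,b\oplus D_i}$ and $\mathcal R_{j,b\oplus D_j}$. By regularity, for every $t$,
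$$w(\mathcal T_t)\le L\big(2\bar w+2\beta-\Delta(e_t)\big).\tag{2}$$

For a consistent pair, taken in either order,
$$\Delta(\{i,j\})\ge\min(a_{i,0},a_{j,1})\ge a_{i,0}\,a_{j,1}.$$
The average of $a_{i,0}a_{j,1}$ over $(i,j)\in[m]^2$ is $A_0A_1>\alpha^2$. Only $O(\kappa m)$ of these ordered pairs are diagonal, are inconsistent, or meet $e_1,\dots,e_{t-1}$. Hence
$$\mathbb E[\Delta(e_t)\mid e_1,\dots,e_{t-1}]\ge\alpha^2-O(\kappa/m)=8\beta-o(1).$$
As $0\le\Delta\le2$, Azuma's inequality gives $\sum_t\Delta(e_t)\ge7\beta\kappa$ except with probability $2^{-\Omega(\kappa)}$. Fix such pairs. By (2) and Lemma 3, except with probability $2^{-\Omega(\kappa)}$,
$$\sum_t\sigma(\mathcal T_t,z_t)\le\kappa L(2\bar w+2\beta-7\beta+\beta)=\kappa L(2\bar w-4\beta),$$
and check (c) fails. ∎

Steps 1–4 do not use $s_0,s_1$, so the simulator runs them with Bob. If Alice does not abort, it picks $b$ minimizing $w(\mathcal Q_b)$ and requests the string with index $c'=\bar b$. It then performs Step 5 with a uniform string in place of $s_b\oplus h_b(x^{\mathcal Q_b})$.

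To compare this with the real execution, condition on $y$, on the tested pairs, on everything in the table transfer, and on the $x_u$ with $u\notin\mathcal Q_b$. The set $\mathcal Q_b$ is determined by the first three of these, and the checks use $x$ only in blocks indexed by $\mathcal J$. The symbols in $\mathcal Q_b$ therefore remain independent with laws $P_{X|Y=y_u}$. By Lemma 4 we may assume $w(\mathcal Q_b)\le\alpha n$, and then (1) gives
$$\sum_{u\in\mathcal Q_b}H(X|Y=y_u)\ge qH(X)-\Lambda\alpha n\ge k+qH(X|Z)+4\alpha n .$$
By Lemma 1, the simulation has error $2^{-\Omega(\kappa)}$.

**Maximizing the rate.** We have $q/n\to\mu-\alpha$, so $k/n\to(\mu-\alpha)C-(\Lambda+4)\alpha$. This exceeds $R$ for small $\alpha$. Bob's sets depend only on his coins and the erasure pattern, and the rest of his message has $\kappa^{O(1)}$ bits. This proves Theorem 2.

## 5 The Erasure Pattern Does Not Suffice

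Let $C_{\mathrm{pat}}$ be the supremum of the rates achievable by pattern protocols against malicious adversaries, with no limit on the number of rounds.

**Theorem 3.** *For every GEC with $0<p<1$ and $C>0$,*
$$C_{\mathrm{pat}}=\tfrac12\,pC\quad\text{if }p\le\tfrac12,\qquad\qquad C_{\mathrm{pat}}\le p(1-p)C\quad\text{if }p>\tfrac12 .$$
*The upper bounds hold even if the error is only required to tend to zero and Alice is passive.*

Compare Theorem 2 with $\kappa=\lceil\log^2n\rceil$. For $p\le1/2$, letting $(\log n)^{O(1)}$ bits of Bob's communication depend on the received symbols raises the rate from $pC/2$ to at least $pC$.

### 5.1 Achievability

This is the key-shortening argument of [3, 15], applied to a GEC. Let $p\le1/2$ and $q=\lfloor(1/2-\alpha)n\rfloor$. Alice sends i.i.d. symbols with law $P$. Bob ranks $[n]$, lets $\mathcal Q_c$ be the first $q$ positions and $\mathcal Q_{\bar c}$ the last $q$, and sends $(\mathcal Q_0,\mathcal Q_1)$. Alice checks that the sets are disjoint and of size $q$, and transmits her strings over them. Correctness and perfect security for Bob follow as before.

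Except with probability $2^{-\Omega(n)}$,
$$\sum_{u\in[n]}H(X|Y=y_u)\ge n\big(H(X|Z)+pC-\alpha\big).$$
Whatever sets Bob names, they miss only $O(\alpha n)$ positions. One of them therefore carries at least $\frac n2(H(X|Z)+pC)-O(\alpha n)$ of this sum. Lemma 1 applies to that set with $k=npC/2-O(\alpha n)$, and the simulator requests the other string. Letting $\alpha\to0$ gives $C_{\mathrm{pat}}\ge pC/2$.

### 5.2 Converse

Consider a sequence of pattern protocols with $k\ge Rn$, $R>0$, and error $\epsilon\to0$. Let $S=(S_0,S_1)$ be uniform. For random variables $U,V$ depending on $n$, write $U\lesssim V$ if $\Pr[U>V+\delta n]\to0$ for every $\delta>0$.

**A common probability space.** Let $\Pi$ be the noiseless transcript, and let $\Theta$ consist of Bob's choice, his coins and the erasure pattern. In a pattern protocol, the joint probability of $(S,X^n,Z^n,\Pi,\Theta)$ is a function of $(S,X^n,Z^n,\Pi)$ times a function of $(\Pi,\Theta)$. Hence, given $\Pi$, the triple $(S,X^n,Z^n)$ is independent of $\Theta$, and its conditional law does not depend on $c$. Moreover, no message depends on $Z^n$. So given $(S,X^n,\Pi)$, the $Z_i$ are independent with laws $W_0(\cdot|X_i)$.

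Sample $(S,X^n,Z^n,\Pi,\Theta_0)$ from an honest execution with $c=0$. Using $\Pi$ alone, sample $\Theta_1$ from the conditional law of $\Theta$ in an execution with $c=1$ (arbitrarily, if that law is undefined). The transcripts for the two choices are $\epsilon$-close, so $(S,X^n,Z^n,\Pi,\Theta_1)$ is $\epsilon$-close to an honest execution with $c=1$.

Let $\mathcal E_b$ be the pattern in $\Theta_b$, and let $\mathcal E^*$ be a fresh independent erasure pattern. All sets below are functions of $(\mathcal E_0,\mathcal E_1,\mathcal E^*)$. They are thus independent of $(S,X^n,Z^n)$ given $\Pi$.

For $\mathcal F\subseteq[n]$, let $\nu_{\mathcal F}$ be the conditional law of $S$ given $(\Pi,Z^{[n]\setminus\mathcal F})$, with marginals $\nu_{\mathcal F,0}$ and $\nu_{\mathcal F,1}$. Define
$$\imath_b(\mathcal F)=k+\log\nu_{\mathcal F,b}(S_b),\qquad \imath_{01}(\mathcal F)=2k+\log\nu_{\mathcal F}(S).$$
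These measure what an observer with erasure pattern $\mathcal F$ has learned about each string and about the pair.

If a guess is correct with probability $1-\eta$, then by Markov's inequality the true value has posterior probability at least $1/2$, except with probability $3\eta$. By correctness, $S_b$ can be guessed from $(\Pi,\Theta_b,Z^{[n]\setminus\mathcal E_b})$, and $S$ can be guessed from $(\Pi,\Theta_0,\Theta_1,Z^n)$. By conditional independence, the corresponding posteriors are $\nu_{\mathcal E_b,b}$ and $\nu_\emptyset$. Therefore
$$\imath_b(\mathcal E_b)\gtrsim k,\qquad\imath_{01}(\emptyset)\gtrsim2k.\tag{3}$$

The next lemma says that each additional erasure costs at most $C$ bits.

**Lemma 5.** *For $\imath\in\{\imath_0,\imath_1,\imath_{01}\}$ and any two sets $\mathcal F,\mathcal G$ as above,*
$$\imath(\mathcal F)\gtrsim\imath(\mathcal G)-|\mathcal F\setminus\mathcal G|\,C .$$

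*Proof.* By passing through $\mathcal F\cup\mathcal G$, it suffices to prove, for $\mathcal G\subseteq\mathcal F$ and $\mathcal D=\mathcal F\setminus\mathcal G$, that
$$0\lesssim\imath(\mathcal G)-\imath(\mathcal F)\lesssim|\mathcal D|\,C .$$
Condition on $\Pi$ and on the sets. All estimates below are uniform in this conditioning. Let $V=Z^{[n]\setminus\mathcal F}$, and let $S_*$ be $S_0$, $S_1$ or $S$ as appropriate. By Bayes' rule,
$$\imath(\mathcal G)-\imath(\mathcal F)=\log\Pr(Z^{\mathcal D}\mid V,S_*)-\log\Pr(Z^{\mathcal D}\mid V).$$

We use the following fact. If $\pi$ is the true conditional law of $Z^{\mathcal D}$ given some variables, and $\pi'$ is any law determined by those variables, then $\mathbb E[\pi'(Z^{\mathcal D})/\pi(Z^{\mathcal D})]\le1$. By Markov's inequality, $\log\pi'(Z^{\mathcal D})\lesssim\log\pi(Z^{\mathcal D})$.

Applied with the variables $(V,S_*)$, this fact gives the lower bound. For the upper bound, let $P_Z$ be the output law of $W_0$ under $P$. Applying the fact with the variables $(V,S,X^n)$ and then with $V$ gives
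$$\log\Pr(Z^{\mathcal D}\mid V,S_*)\lesssim\sum_{i\in\mathcal D}\log W_0(Z_i|X_i),\qquad \log\Pr(Z^{\mathcal D}\mid V)\gtrsim\sum_{i\in\mathcal D}\log P_Z(Z_i).$$
Since $P$ achieves capacity, the relative entropy of $W_0(\cdot|x)$ with respect to $P_Z$ is at most $C$ for every $x$ [10]. Given $X^n$, the terms $\log\big(W_0(Z_i|X_i)/P_Z(Z_i)\big)$ are thus independent, bounded, and of mean at most $C$. Their sum over $\mathcal D$ is $\lesssim|\mathcal D|C$. ∎

For $b\in\{0,1\}$ and $0\le t\le n$, define the *hybrid*
$$\mathcal H_{b,t}=(\mathcal E^*\cap[t])\cup(\mathcal E_b\setminus[t]).$$

**Lemma 6.** *For every $\delta>0$ and every hybrid $\mathcal H=\mathcal H_{b,t}$, with probability at least $1-2\epsilon-2^{1-\delta n}$ there is a bit $d$ such that*
$$\imath_{\bar d}(\mathcal H)\le\delta n\qquad\text{and}\qquad\imath_{01}(\mathcal H)\le\imath_d(\mathcal H)+\delta n .$$

*Proof.* Consider the Bob who runs the honest program with choice $b$, but feeds it freshly sampled erasure indicators for the first $t$ positions. He can do so because the program needs no received symbols to produce its messages. Identify the pattern he feeds in with $\mathcal E_b$ and the true pattern with $\mathcal H$. The law of $(S,\Pi,\mathcal H,Z^{[n]\setminus\mathcal H})$ under this attack is then $\epsilon$-close to its law in our space.

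The distribution $\nu=\nu_{\mathcal H}$ is a function of this Bob's view. Extend the function arbitrarily to views on which it is undefined, and write $\nu_0,\nu_1$ for the marginals. At a further cost $\epsilon$, replace the view by the simulated one, and let $d$ be the simulator's choice. Now $S_{\bar d}$ is uniform and independent of $(d,S_d,\nu)$. Given this triple,
$$\mathbb E\,\nu_{\bar d}(S_{\bar d})=2^{-k},\qquad\mathbb E\,\nu(S)=2^{-k}\nu_d(S_d).$$
By Markov's inequality, each of the two required inequalities fails with probability at most $2^{-\delta n}$. ∎

**The bound $R\le p(1-p)C$.** For both values of $b$ we have $|\mathcal E^*\setminus\mathcal E_b|\lesssim p(1-p)n$. By (3) and Lemma 5,
$$\imath_b(\mathcal E^*)\gtrsim k-p(1-p)nC\qquad(b=0,1).$$
But $\mathcal E^*=\mathcal H_{0,n}$ is a hybrid, so Lemma 6 gives $\min_b\imath_b(\mathcal E^*)\lesssim0$. The bound follows.

**The bound $R\le pC/2$.** Suppose not, and put $\delta=(2R-pC)/5>0$. Move from $\mathcal E_0=\mathcal H_{0,0}$ to $\mathcal H_{0,n}=\mathcal H_{1,n}$, and on to $\mathcal H_{1,0}=\mathcal E_1$, changing $t$ by at most $\delta n/C$ at each step. The number of steps can be bounded independently of $n$. So with probability $1-o(1)$, all of the following statements hold together.

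1. At each hybrid $\mathcal H$ on the path, $\imath_{01}(\mathcal H)\ge2k-pnC-\delta n\ge4\delta n$. This follows from (3), Lemma 5 with $\mathcal G=\emptyset$, and $|\mathcal H|\lesssim pn$.
2. Consequently, by Lemma 6, each hybrid on the path has a unique *label* $d$ with $\imath_d(\mathcal H)\ge3\delta n$ and $\imath_{\bar d}(\mathcal H)\le\delta n$.
3. By Lemma 5, each of $\imath_0,\imath_1$ changes by less than $2\delta n$ in one step. Consecutive hybrids therefore have the same label.
4. By (3) and $R>2\delta$, we have $\imath_b(\mathcal E_b)>\delta n$. So $\mathcal E_0$ has label $0$ and $\mathcal E_1$ has label $1$.

The last two statements contradict each other. This proves Theorem 3.

## 6 Conclusions

Over a generalized erasure channel, malicious security at the Ahlswede–Csiszár rate needs no more rounds than passive security. It does need messages from the receiver that depend on the symbols he received, although polylogarithmically many such bits are enough. Without them, no amount of interaction recovers the rate, and for $p\le1/2$ exactly half of it is lost.

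We have not determined $C_{\mathrm{pat}}$ for $p>1/2$. It would also be interesting to know whether the improved passive rates of [26, 22] can be reached against malicious adversaries without additional rounds.

## References

1. R. Ahlswede and I. Csiszár. On oblivious transfer capacity. *ISIT 2007*; extended version in LNCS 7777, 145–166, 2013.
2. G. Brassard, C. Crépeau and M. Sántha. Oblivious transfers and intersecting codes. *IEEE Trans. Inf. Theory* 42(6), 1996.
3. G. Brassard, C. Crépeau and S. Wolf. Oblivious transfers and privacy amplification. *J. Cryptology* 16(4), 2003.
4. G. W. Brier. Verification of forecasts expressed in terms of probability. *Monthly Weather Review* 78(1), 1950.
5. H. Chernoff. A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. *Ann. Math. Statist.* 23(4), 1952.
6. R. A. Chou. Quantum-state oblivious transfer over quantum erasure channels. arXiv:2610.04667.
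7. C. Crépeau and J. Kilian. Achieving oblivious transfer using weakened security assumptions. *FOCS 1988*.
8. C. Crépeau and G. Savvides. Optimal reductions between oblivious transfers using interactive hashing. *EUROCRYPT 2006*.
9. C. Crépeau and J. Wullschleger. Statistical security conditions for two-party secure function evaluation. *ICITS 2008*.
10. I. Csiszár and J. Körner. *Information Theory: Coding Theorems for Discrete Memoryless Systems*. Second edition, Cambridge University Press, 2011.
11. Y. Z. Ding, D. Harnik, A. Rosen and R. Shaltiel. Constant-round oblivious transfer in the bounded storage model. *J. Cryptology* 20(2), 2007.
12. R. Dowsley and A. C. A. Nascimento. On the oblivious transfer capacity of generalized erasure channels against malicious adversaries. arXiv:1410.2862.
13. D. Harnik, Y. Ishai, E. Kushilevitz and J. B. Nielsen. OT-combiners via secure computation. *TCC 2008*.
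14. J. Håstad, R. Impagliazzo, L. Levin and M. Luby. A pseudorandom generator from any one-way function. *SIAM J. Comput.* 28(4), 1999.
15. H. Imai, K. Morozov and A. C. A. Nascimento. On the oblivious transfer capacity of the erasure channel. *ISIT 2006*.
16. Y. Ishai, D. Khurana, A. Sahai and A. Srinivasan. Round-optimal black-box protocol compilers. *EUROCRYPT 2022*.
17. Y. Ishai and E. Kushilevitz. Private simultaneous messages protocols with applications. *ISTCS 1997*.
18. Y. Ishai, E. Kushilevitz, R. Ostrovsky, M. Prabhakaran and A. Sahai. Efficient non-interactive secure computation. *EUROCRYPT 2011*.
19. Y. Ishai, E. Kushilevitz, R. Ostrovsky, M. Prabhakaran, A. Sahai and J. Wullschleger. Constant-rate oblivious transfer from noisy channels. *CRYPTO 2011*.
20. Y. Ishai, M. Prabhakaran and A. Sahai. Founding cryptography on oblivious transfer – efficiently. *CRYPTO 2008*.
21. J. Kilian. Founding cryptography on oblivious transfer. *STOC 1988*.
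22. S. Koyama and S. Watanabe. A new lower bound on oblivious transfer capacity via reverse reconciliation. arXiv:2612.46743.
23. A. C. A. Nascimento and A. Winter. On the oblivious-transfer capacity of noisy resources. *IEEE Trans. Inf. Theory* 54(6), 2008.
24. F. Oggier and G. Zémor. Coding constructions for efficient oblivious transfer from noisy channels. arXiv:2008.13551.
25. A. C. B. Pinto, R. Dowsley, K. Morozov and A. C. A. Nascimento. Achieving oblivious transfer capacity of generalized erasure channels in the malicious model. *IEEE Trans. Inf. Theory* 57(8), 2011.
26. S. Suda, S. Watanabe and H. Yamaguchi. An improved lower bound on oblivious transfer capacity via interactive erasure emulation. arXiv:2401.14965.
27. S. Wolf and J. Wullschleger. Oblivious transfer is symmetric. *EUROCRYPT 2006*.

## Appendix A: Proof of Lemma 2

A *reverse OT* is a transfer whose graph is a single edge, with entries $\tau_0,\tau_1$, in which Alice asks for one entry $\tau_s$. For a reverse OT, (T4) is automatic: for each $s$, let $\mathsf{Ex}(y,M)$ sample entry $s$ from the law of Alice's result on $M$ given $s$ and $y$ (arbitrarily, if $y$ is impossible for that $s$).

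**Step 1: a reverse bit OT with error $1/\kappa$ and leakage $e^{-2\kappa}$.** Since $C>0$, there are inputs $x_0,x_1$ with different output laws. Put
$$\zeta=\inf_{0<a<1}\sum_zW_0(z|x_0)^aW_0(z|x_1)^{1-a}<1,\qquad\xi=p+(1-p)\zeta<1 .$$
Then $\xi$ is the same infimum for the channel $W$.

Encode a bit by $\ell$ repetitions of $x_0$ or of $x_1$. Let $\varepsilon_\ell$ be the least error probability in guessing a uniform bit from the output. Chernoff's theorem [5] states that $\varepsilon_\ell^{1/\ell}\to\xi$. On the other hand, given that $j\geq 1$ copies are unerased, maximum likelihood decoding errs with probability at most $\zeta^j$ for either value of the bit, because $\min(u,v)\le u^av^{1-a}$.

The weighted arithmetic–geometric mean inequality gives $\zeta^{1-p}<\xi$. Choose $\theta\in(0,1-p)$ and $\rho$ with $\zeta^\theta<\rho<\xi$, and put $G=2\lceil\rho^{-\ell}\rceil$. There is $\omega>1$ such that for large $\ell$,
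$$G\varepsilon_\ell\ge\omega^\ell,\qquad e^{-G/8}+G\zeta^{\theta\ell}\le\omega^{-\ell}.\tag{4}$$
Take $\ell=\lceil\log_\omega\kappa\rceil$, so that $G\ell=\kappa^{O(1)}$. The protocol is as follows.

- Alice picks uniform bits $a_1,\dots,a_G$ subject to $\bigoplus_ia_i=s$, and sends each by the repetition code.
- Bob lets $\mathcal A$ be the $G/2$ indices with the fewest erased copies, breaking ties at random. He decodes these bits and calls their XOR $v$. He picks a uniform bit $b$ and puts $\mathcal A_b=\mathcal A$ and $\mathcal A_{\bar b}=[G]\setminus\mathcal A$. He replies with
$$\mathcal A_0,\qquad u_0=\tau_0\oplus v,\qquad u_1=\tau_1\oplus v\oplus b .$$
- Alice outputs $u_s\oplus\bigoplus_{i\in\mathcal A_0}a_i$.

The masks in the reply are those of Wolf and Wullschleger [27].

*(T1).* For large $\ell$, each bit has at least $\theta\ell$ unerased copies with probability at least $3/4$. By Hoeffding's inequality, all bits in $\mathcal A$ do, except with probability $e^{-G/8}$. By (4), Bob decodes them all correctly except with probability $1/\kappa$. In that case $v=bs\oplus\bigoplus_{i\in\mathcal A_0}a_i$, and Alice outputs $\tau_s$.

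*(T2).* Fix any channel input. The set $\mathcal A$ is uniform among the subsets of size $G/2$, so $b$ is uniform given $\mathcal A_0$. The simulator samples $\mathcal A_0$ and, for $j=0,1$, a bit $v_j$ from the law of $v$ given $\mathcal A_0$ and $b=j$. With an independent uniform $b$, the triple $(\mathcal A_0,b,v_b)$ has the law of $(\mathcal A_0,b,v)$. Put $s^*=v_0\oplus v_1$. Then
$$u_{s^*}=\tau_{s^*}\oplus v_0,\qquad u_{1\oplus s^*}=\tau_{1\oplus s^*}\oplus v_0\oplus b .$$
The second bit is uniform and independent of $(\mathcal A_0,v_0,v_1)$, so the simulator needs only $\tau_{s^*}$.

*(T3).* Let $V_0,V_1$ be the output laws of the repetition code. Their statistical distance is $1-2\varepsilon_\ell$. The difference between the output laws for $s=0$ and $s=1$ is $2^{1-G}(V_0-V_1)^{\otimes G}$. The leakage is therefore $(1-2\varepsilon_\ell)^G\le e^{-2\kappa}$, by (4).

**Step 2: from reverse bit OT to any $\Gamma$.** For each edge $\{u,v\}$ and each $(i,j)\in[t]^2$, run an independent reverse bit OT, all in parallel. Its two entries are a share of bit $i$ of $\tau_u$ and a share of bit $j$ of $\tau_v$. Each bit of the table is shared by a uniform XOR sharing among all instances in which it occurs. Alice asks for the share belonging to a vertex of $\mathcal I$ if there is one, and for the first share otherwise.

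There are at most $(Nt)^2$ instances, so error, leakage and cost grow by at most this factor. For (T4), apply $\mathsf{Ex}$ to every instance and XOR the shares of each bit. This gives the right law because, given $\mathcal I$ and the channel output, Alice's coins in different instances are independent.

For (T2), run the simulators of all instances. Let $\mathcal I^*$ consist of the vertices having some bit all of whose shares are requested. Any bit of $\tau_u$ and any bit of an adjacent $\tau_v$ occur together in an instance, where at most one share is requested. So $\mathcal I^*$ is independent. The requested shares belonging to other vertices are uniform and independent.

**Step 3: reducing the error.** Apply Step 2 to a single edge with entries of $t_0=\lceil\log(4\kappa+1)\rceil$ bits. This gives a reverse OT of elements of $\mathbb F_{2^{t_0}}$ with error $t_0^2/\kappa$.

To transfer one of two bits, Bob shares each as the constant term of an independent random polynomial of degree at most $2\kappa$, evaluated at $4\kappa$ distinct nonzero points. The $i$-th pair of shares goes through the $i$-th of $4\kappa$ parallel reverse OTs. Alice makes the same choice in all of them and applies Reed–Solomon decoding, which corrects $\kappa-1$ errors.

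Given the shares, the instances fail independently. For large $\kappa$ the error is thus at most $2^{4\kappa}(t_0^2/\kappa)^\kappa\le2^{-\kappa}$. The leakage is at most $4\kappa t_0^2e^{-2\kappa}\le2^{-\kappa}$. For (T2), the simulators request at most $4\kappa$ shares in total, hence at most $2\kappa$ shares of one of the two bits. Those shares are independent of that bit.

We now have a reverse bit OT with error and leakage $2^{-\kappa}$ and cost $\kappa^{O(1)}$. Applying Step 2 to it proves the lemma. ∎

## Appendix B: Proof of Lemma 3

Put
$$N_t=\sum_{u\in\mathcal T_t}\|\psi(x_u)\|^2,\qquad U_t=\sum_{u\in\mathcal T_t}\big(\psi(x_u)-\phi(y_u)\big),\qquad v_t=\sum_{u\in\mathcal T_t}\phi(y_u)-z_t .$$
With $G=2\sum_t\langle U_t,v_t\rangle$ and $V=\sum_t\|v_t\|^2$,
$$\sum_t\sigma(\mathcal T_t,z_t)=\sum_t\big(N_t-\|U_t\|^2\big)-(G+V).\tag{5}$$

The summands of $U_t$ are independent and centered, so $\mathbb E[N_t-\|U_t\|^2]=w(\mathcal T_t)$. Each coordinate of $U_t$ is a sum of at most $2L$ centered terms, each ranging over an interval of length 1. Hoeffding's inequality gives
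$$\Pr\big[\|U_t\|^2>a|\mathcal X|L\big]\le2|\mathcal X|e^{-a}\qquad(a>0).$$
Also $0\le N_t\le4L$. The variables $(N_t-\|U_t\|^2)/L$ are therefore independent and subexponential, with parameters depending only on $|\mathcal X|$. By Bernstein's inequality, the first sum on the right of (5) is within $\beta\kappa L/2$ of $\sum_tw(\mathcal T_t)$, except with probability $2^{-\Omega(\kappa)}$.

It remains to bound $G+V$, which vanishes if $V=0$. The variable $G$ is a sum of independent centered terms, one for each position. The term of a position in $\mathcal T_t$ ranges over an interval of length at most $4\|v_t\|$, so the squared lengths sum to at most $32LV$. By Hoeffding's inequality,
$$\Pr\big[|G|\ge V+\beta\kappa L/4\big]\le2\exp\Big(-\frac{(V+\beta\kappa L/4)^2}{16LV}\Big)\le2e^{-\beta\kappa/16}.$$
Outside this event,
$$-\beta\kappa L/4\le G+V\le2V+\beta\kappa L/4 .$$
The left inequality gives the first claim, for arbitrary $z_t$. For rounded predictions $V\le\kappa|\mathcal X|$, so for large $L$ the right inequality gives the second claim. ∎
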